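# Small Space Itself Preserves Differential Privacy: Record Linkage in Shuffled, Hashed and Crowded Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The Flajolet-Martin sketch and several others are differentially private without added noise when their hash function is secret. The known proofs depend on the form of the sketch. We show that a bound on memory is enough.

Consider a stream of (identifier, payload) records in secret random order, with identifiers replaced by values of a secret ideal hash function. We prove that the final state of *every* one-pass algorithm with $s$ bits of memory is $(\varepsilon,\delta)$-differentially private, with

$$\varepsilon=O\Big(\sqrt{(s+\ln(1/\delta))\ln(1/\delta)}\,\big/\,K\Big).$$

The guarantee covers any regrouping of the records of identifiers that hold $O(1)$ records in total. It requires the data set to be $K$-crowded: every group that can be formed from those records must occur, up to renaming, at least $K$ times. Here $K$ must exceed a constant multiple of $(s+\ln(1/\delta))\ln^2(1/\delta)$. Payload totals are not protected, since an algorithm can count them exactly.

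The bound on $\varepsilon$ is optimal up to a constant factor for $\delta\le K^{-2}$. Sketches whose output distribution does not depend on the order of the stream need no shuffle. These include all finite-precision linear sketches with i.i.d. columns.

## 1 Introduction

A small sketch of a large data set is random, and sometimes this randomness also provides privacy. Blocki et al. [2] proved this for the Johnson-Lindenstrauss transform. Smith, Song and Thakurta [22] proved it for the Flajolet-Martin (FM) sketch, as did Choi et al. [7] for a variant. Smith et al. suggested that these examples might be instances of a more general connection.

Later work added the $p$-stable sketch for $p\le 1$ [24] and all cardinality sketches whose state depends only on the set of hash values [10]. Each analysis uses an explicit output distribution or the fact that repeated elements have no effect. Neither is available for a general linear sketch, let alone an arbitrary program that reads a pseudonymized log.

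In this paper we prove a general connection. If a stream is shuffled, hashed and crowded, then every small-space algorithm hides which records belong together. Its privacy loss has the same square-root dependence on size as that of the FM sketch.

**Problem definition:** A data set $D$ is a multiset of records, each consisting of an identifier and a payload. The *type* of an identifier is the multiset of its payloads. In the distinct elements problem there are no payloads, so a type is just a frequency.

An *$s$-bit algorithm* $\mathcal A$, with $s\ge1$, reads its input once and keeps one of $2^s$ states between records. Its transitions may be randomized, may depend on the position in the stream, and may take unlimited time. We study the output $\mathcal A[D]$ of Algorithm 1.

---
**Algorithm 1** $\mathcal A[D]$: running $\mathcal A$ on a shuffled, hashed stream

**Input:** Data set $D$, $s$-bit algorithm $\mathcal A$, any distribution $\nu$ on a finite set of labels

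1. Give each identifier an independent label drawn from $\nu$.
2. Arrange the records in uniformly random order.
3. Run $\mathcal A$ on the resulting sequence of (label, payload) pairs.
4. **return** the final state of $\mathcal A$. {The labels and the order stay secret.}
---

**Definition 1.1** (cf. [12]). *We write $Y\approx_{\varepsilon,\delta}Y'$ if $\Pr[Y\in E]\le e^\varepsilon\Pr[Y'\in E]+\delta$ for all events $E$, and likewise with $Y$ and $Y'$ exchanged.*

**Definition 1.2.** *Choose some identifiers of $D$ that hold $F\ge2$ records in total. An **$F$-regrouping** of $D$ removes these identifiers and distributes their records among fresh identifiers in any way. It is **$K$-crowded** if every nonempty sub-multiset of the $F$ payloads is the type of at least $K$ identifiers in $D$.*

For example, suppose there are no payloads and we replace one stream element by another. If the two elements have total frequency $F$, this is an $F$-regrouping up to renaming. It is $K$-crowded when each of the frequencies $1,\dots,F$ is held by at least $K$ elements. With payloads, a regrouping can change whether a click and a purchase came from the same person.

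**Our Contributions:** Write $L=\ln(1/\delta)$ and fix $F$. Our main result (Theorem 2.6) is the following.

> *If $D'$ is a $K$-crowded $F$-regrouping of $D$ and $K\ge C(s+L)L^2$, then every $s$-bit algorithm satisfies $\mathcal A[D]\approx_{\varepsilon,\delta}\mathcal A[D']$ with $\varepsilon=C\sqrt{(s+L)L}/K$.*

The constant $C$ depends only on $F$. The stream length, the label distribution and the rest of the data are arbitrary. The algorithm may even be written by an adversary who knows $D$ and $D'$. Thus the shuffled, hashed stream is itself private against one-pass observers with bounded memory, with no complexity assumption.

In Section 3 we remove the shuffle for sketches that ignore order, and obtain a guarantee for all data sets by fixed padding. We also show that the bound on $\varepsilon$ is optimal up to a constant for $\delta\le K^{-2}$. Table 1 compares the result with earlier work.

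Table 1: Privacy from the randomness of the sketch. All rows keep that randomness secret. The first two rows protect the addition of an element, and the last protects a regrouping.

| Result | Algorithms covered | Stream order | Size required |
|---|---|---|---|
| [22] | FM sketch with $k$ registers, clipped below | any | $\sqrt{kL}/\varepsilon$ distinct elements |
| [10] | State depends only on the set of hash values and is determined by $k$ of them | any | at least about $k/\varepsilon$ distinct elements |
| Theorem 2.6 | Every one-pass $s$-bit algorithm | random, or any if order is ignored | crowds of order $\sqrt{(s+L)L}/\varepsilon+(s+L)L^2$ |

Restrictions like ours are unavoidable in a theorem about all algorithms:

- A counter learns the total of any one payload.
- Without the shuffle, an algorithm can compare two chosen positions.
- With a public hash function, it can watch one chosen identifier.
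- Without crowds, an algorithm that samples identifiers finds a unique type with probability about its sampling rate, so $\delta$ cannot be negligible.

We do not know whether crowds are needed for *every* sub-multiset. We do not treat multiple passes or optimize the dependence on $F$.

**Techniques:** The usual reduction to two-party communication cannot prove the theorem. A player holding half of the stream sees about a quarter of the duplicate pairs. This already gives advantage of order $1/\sqrt K$, which is much larger than $\sqrt s/K$. We must therefore use the memory bound throughout the stream.

We embed $D$ and $D'$ in a random family of data sets and recover both by Fourier inversion. Each Fourier coefficient is a complex reweighting of the stream. Our main tool, Lemma 2.2, controls this reweighting one record at a time. A record that may repeat one of $N$ earlier labels costs about $s/N$, and over a shuffled stream these costs sum to $O(s)$.

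The role of crowds is related to crowd-blending privacy [15], which yields differential privacy after the data are subsampled. Here the memory bound takes the place of subsampling. Appendix A discusses other related work.

## 2 Privacy of Arbitrary Small-Space Algorithms

Section 2.1 analyzes an abstract game. Section 2.2 finds that game inside a shuffled stream. Section 2.3 proves the privacy guarantee. Throughout, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

### 2.1 A Game with Hidden Partners

There are finitely many *items*. Item $j$ has a *class* and an independent uniform bit $x_j\in\{\pm1\}$. A randomized machine with $2^s$ states follows a fixed schedule with two kinds of steps.

- In a **reading step**, the machine sees the bits of all items that have not retired, and updates its state. Items named by the schedule then retire.
- In a **probe** $t$, the schedule names a class. An item $J_t$ is drawn uniformly from the retired items of that class that have not yet been probed. Their number $N_t\ge1$ is determined by the schedule. The machine sees $J_t$ and a fresh uniform bit $y_t\in\{\pm1\}$, and updates its state.

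Let $M$ be the final state. Given complex numbers $\zeta_{t,j}$, define the weight

$$W=\prod_{\text{probes }t}\big(1+\zeta_{t,J_t}\,x_{J_t}y_t\big).$$

We start with an inequality for one probe. (See Appendix B.1 for the proof.)

**Lemma 2.1.** *Let $x\in\{\pm1\}$ have mean $\mu$, and let $Z$ be a complex function of $x$. Put $A=\mathbb EZ$ and $A'=\mathbb E[xZ]$. If $r\ge2$, $|\zeta|\le1/(3r)$ and $y$ is a uniform sign, then*

$$\mathbb E_y|A+\zeta yA'|^r\le\tfrac12|A|^r+\tfrac12\mathbb E|Z|^r+2r^2|\zeta|^2\mu^2|A|^r.$$

**Lemma 2.2.** *Suppose $\sigma$ probes are declared exceptional, and the others satisfy $\sum_t1/N_t\le\Lambda$, where $\Lambda\ge1$. If $q\ge2$ and $|\zeta_{t,j}|\le\zeta\le1/(8q\sqrt\Lambda)$ for all $t,j$, then*

$$\|\mathbb E[W\mid M]\|_q\le\exp\big(12q\zeta^2(\sigma+s\Lambda)\big).$$

*Proof.* For the analysis, give each item an independent fair coin. Call an item *exposed* if it has not retired, or if it has retired, has not been probed, and its coin is heads.

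Let $\mathcal G_t$ consist of the pairs $(J,y)$ drawn through step $t$, the set of items exposed after step $t$, and their bits. Given $\mathcal G_t$, the unexposed bits are independent and uniform. Let $M_t$ and $W_t$ be the state and the partial product after step $t$, and put

$$R_t=\mathbb E[W_t\mid\mathcal G_t,M_t].$$

We have $R_0=1$. By Jensen's inequality it suffices to bound the last $R_t$. Fix $r\in[q,2q]$, so that $r\zeta\le1/3$.

*Reading steps.* The pair $(\mathcal G_t,M_t)$ is computed from $(\mathcal G_{t-1},M_{t-1})$ and fresh coins, and $W_t=W_{t-1}$. So $R_t$ is a conditional expectation of $R_{t-1}$, and $\|R_t\|_r\le\|R_{t-1}\|_r$.

*Probes.* For an eligible item $j$, let $\mathcal F_j$ be $(\mathcal G_{t-1},M_{t-1})$ with the coin and bit of $j$ deleted. Put

$$A_j=\mathbb E[W_{t-1}\mid\mathcal F_j],\qquad A'_j=\mathbb E[x_jW_{t-1}\mid\mathcal F_j],$$

$$Z_j=\mathbb E[W_{t-1}\mid\mathcal F_j,x_j],\qquad \mu_j=\mathbb E[x_j\mid\mathcal F_j].$$

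When $J_t=j$, we have $\mathbb E[W_t\mid\mathcal G_t,M_{t-1}]=A_j+\zeta_{t,j}y_tA'_j$. The variable $R_t$ is a conditional expectation of this one.

The coin of $j$ is independent of $\mathcal F_j$, $x_j$ and $W_{t-1}$. So $R_{t-1}$ equals $A_j$ on tails and $Z_j$ on heads. Applying Lemma 2.1 given $\mathcal F_j$ and averaging over $j$ gives

$$\mathbb E|R_t|^r\le\mathbb E|R_{t-1}|^r+\frac{2r^2\zeta^2}{N_t}\,\mathbb E\sum_{j\text{ eligible}}\mu_j^2|A_j|^r.\tag{1}$$

For an exceptional probe, use $\mu_j^2\le1$ and $A_j=\mathbb E[R_{t-1}\mid\mathcal F_j]$. This gives $\|R_t\|_r\le e^{2r\zeta^2}\|R_{t-1}\|_r$.

For the other probes, let $p$ be the conditional probability, given $\mathcal G_{t-1}$, of the realized state $M_{t-1}$. Then $\mathbb E[1/p]\le2^s$. Let $b$ be the conditional mean of the vector $x$ of unexposed bits, given $(\mathcal G_{t-1},M_{t-1})$. Holding $b$ fixed, Jensen's inequality gives

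$$e^{|b|^2}\le p^{-1}\,\mathbb E_{x\text{ uniform}}\,e^{\langle b,x\rangle}\le p^{-1}e^{|b|^2/2}.$$

Hence $|b|^2\le2\ln(1/p)$. This is the standard level-one inequality [20].

On tails, $\mu_j=b_j$ and $A_j=R_{t-1}$. Tails has probability $1/2$, so

$$\mathbb E\sum_j\mu_j^2|A_j|^r\le2\,\mathbb E\big[|b|^2|R_{t-1}|^r\big]\le4\,\mathbb E\big[\ln(1/p)\,|R_{t-1}|^r\big].$$

Put $\eta_t=8r^2\zeta^2/N_t$. By (1) and Hölder's inequality,

$$\mathbb E|R_t|^r\le\mathbb E\big[p^{-\eta_t}|R_{t-1}|^r\big]\le2^{s\eta_t}\,\|R_{t-1}\|_{r/(1-\eta_t)}^r.\tag{2}$$

*Combining the steps.* Apply these bounds backwards from the last step, starting with $r=q$. Each use of (2) divides the exponent by $1-\eta_t$. As long as $r\le2q$, the $\eta_t$ used so far sum to at most $32q^2\zeta^2\Lambda\le1/2$. By induction, the exponent never exceeds $2q$.

An exceptional probe therefore multiplies the norm by at most $e^{4q\zeta^2}$. Any other probe multiplies it by at most $2^{s\eta_t/r}\le e^{12q\zeta^2s/N_t}$. $\square$

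### 2.2 From the Game to Shuffled Streams

From now on, $c$ and $C$ are positive constants that depend only on $F$ and may change between occurrences.

**The bundle experiment:** Fix payloads $\omega_1,\dots,\omega_F$ and any *background* data set. Let $\mathbb G$ be the set of partitions of $[F]$. A *bundle* consists of $F$ records with these payloads, grouped into fresh identifiers by a uniform partition $g\in\mathbb G$.

Add $m$ independent bundles, with partitions $g_1,\dots,g_m$, to the background and run Algorithm 1. We generate the shuffle by giving each record an independent uniform time in $[0,1]$. Let $M$ be the final state and $P_0$ its distribution.

Let $X(g)\in\{0,1\}^d$, where $d=2^F-F-1$, indicate which subsets of size at least two are blocks of $g$. For $\theta\in[-\pi,\pi]^d$, define

$$\chi_\theta(g)=e^{i\langle\theta,X(g)\rangle},\qquad\varphi(\theta)=\mathbb E\chi_\theta(g),\qquad Q_\theta(v)=\mathbb E\Big[\mathbf 1\{M=v\}\prod_{k=1}^m\chi_\theta(g_k)\Big].$$

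**Marking the bundles:** Fix the times $\tau_1,\dots,\tau_F$ of a bundle. A *link* is a triple $e=(g^-,B,h)$ in which $B$ and $\{h\}$ are blocks of $g^-\in\mathbb G$ and $\tau_h>\max\tau_B$. Let $g^+$ be the partition obtained by merging these two blocks.

View each link as an edge from $g^-$ to $g^+$. The resulting graph on $\mathbb G$ is connected, because repeatedly detaching the latest record of a block leads to the partition into singletons.

Put $\beta=1/(2F^2|\mathbb G|)$. Given the times, we generate the partition together with a mark.

- For each link $e=(g^-,B,h)$, the bundle is a *probe* along $e$ with probability $2\beta$. It is then *matched* (partition $g^+$) or *unmatched* (partition $g^-$), with equal probability.
- For each partition $g$ and block $B\in g$, the bundle is a *decoy* $(g,B)$ with probability $\beta$.
- Otherwise the bundle is *plain*. The remaining probability is allotted so that the partition is uniform.

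This is possible because each partition occurs in at most $2F^2$ of the outcomes of probability $\beta$. We call $B$ the *class* of a probe or decoy, and $\tau_h$ the *time* of a probe.

The *skeleton* of the experiment consists of:

1. all marks, without the information whether a probe is matched;
2. the partitions of the plain bundles;
3. the times of all records outside the marked blocks $B$;
4. for each class $B$, the set of time vectors $\tau_B$ of its probes and decoys, without saying which bundle owns which vector.

For a probe of class $B$ at time $t$, let $N_t$ be the number of class-$B$ vectors with $\max\tau_B<t$, minus the number of earlier class-$B$ probes. This is a function of the skeleton. The decoys keep it large. (See Appendix B.2 for the proof.)

**Lemma 2.3.** *One can declare some probes exceptional, as a function of the skeleton, so that the others satisfy $\sum_t1/N_t\le C$, and the number $\sigma$ of exceptional probes satisfies $\Pr[\sigma\ge z]\le Ce^{-cz}$ for all $z\ge0$.*

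The next two lemmas bound $Q_\theta$ at low and high frequencies.

**Lemma 2.4.** *For $q\ge2$ and $|\theta|\le c/q$, we have $Q_\theta(v)=\varphi(\theta)^mR_\theta(v)P_0(v)$, where, under $P_0$,*

$$\|R_\theta-1\|_q\le C|\theta|\sqrt{q(s+q)}\;e^{Cqs|\theta|^2}.$$

*Proof.* We first express $\chi_\theta$ through weights on links. For small $\theta$, the function $\chi_\theta/\varphi(\theta)-1$ has mean zero on $\mathbb G$ and magnitude at most $C|\theta|$. Solving along a spanning tree gives numbers $\zeta_e$, with $|\zeta_e|\le C|\theta|$, such that

$$\frac{\chi_\theta(g)}{\varphi(\theta)}=1+\beta|\mathbb G|\Big(\sum_{e:\,g^+=g}\zeta_e-\sum_{e:\,g^-=g}\zeta_e\Big)\quad\text{for all }g.\tag{3}$$

We fix one solution for each ordering of the $F$ times.

Give a probe along $e$ the weight $1+\zeta_e$ if it is matched and $1-\zeta_e$ if not. Give every other bundle weight 1, and let $W$ be the product of all weights. The right side of (3) is the expected weight of a bundle, given its times and partition. The stream depends on the marks only through the partitions. Hence the claimed identity holds with $R_\theta=\mathbb E[W\mid M]$.

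Next, condition on the skeleton. The joint density of the times and outcome of a decoy is $\beta$. For a probe it is $\beta\,\mathbf 1\{\tau_h>\max\tau_B\}$. Therefore the assignment of time vectors to bundles is uniform among the assignments in which each probe comes after its vector. The matched indicators are independent fair bits.

We can sample this assignment in time order. Each probe picks uniformly among the unused vectors of its class that have already ended, and the decoys receive the leftovers. This procedure is uniform because the number of choices is always $N_t$, whatever the earlier choices were.

Treat each time vector as an item $j$ that retires after its last record. Give it a uniform sign $x_j$ and two independent labels $\ell_j(1),\ell_j(-1)\sim\nu$. Its records carry the label $\ell_j(x_j)$. Record $h$ of a probe that picks $j$ carries $\ell_j(y)$, for a fresh uniform sign $y$, and the probe is matched exactly when $x_j=y$.

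This gives the correct distribution: a matched pair has equal labels, and an unmatched pair has independent labels. The weight of the probe is $1+\zeta_ex_jy$, where $\zeta_e$ is determined by the skeleton, the probe and $j$.

Now condition also on all pairs $\ell_j(\pm1)$ and on the labels of all other identifiers. The algorithm $\mathcal A$ becomes a machine for the game of Section 2.1, with weight $W$. For any link weights of magnitude at most $\zeta\le c/q$, Jensen's inequality and Lemmas 2.2 and 2.3 give

$$\|\mathbb E[W\mid M]\|_q\le\Big(\mathbb E\,e^{12q^2\zeta^2(\sigma+Cs)}\Big)^{1/q}\le Ce^{Cqs\zeta^2}.\tag{4}$$

Finally, multiply all $\zeta_e$ by a complex number $z$, and write $R(z)$ for the resulting conditional expectation. It is a polynomial in $z$, with $R(0)=1$ and $R(1)=R_\theta$. By (4), $\|R(z)\|_q\le C$ on the disc of radius

$$\rho=\frac{c}{|\theta|\sqrt{q(s+q)}}.$$

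If $\rho\ge1$, apply the Schwarz lemma to each linear functional of $R(z)-1$. This gives $\|R(1)-1\|_q\le C/\rho$, as required. If $\rho<1$, the claim follows directly from (4). $\square$

**Lemma 2.5.** *For every $\theta\in[-\pi,\pi]^d$,*

$$\sum_v|Q_\theta(v)|\le2^{s/2}e^{-cm|\theta|^2}\qquad\text{and}\qquad|\varphi(\theta)|^m\le e^{-cm|\theta|^2}.$$

*Proof.* Set $\theta_B=0$ for singletons $B$. Each coordinate of $\theta$ is a sum of fewer than $F$ differences of the form $\psi=\theta_{B\cup\{h\}}-\theta_B$. So we can fix $B$ and $h\notin B$ for which $\psi$ is at distance at least $\|\theta\|_\infty/F$ from $2\pi\mathbb Z$.

Call a bundle *crossing* if it is a probe with this $B$ and $h$, and $\max\tau_B<1/2<\tau_h$. The number $G$ of crossing bundles is binomial, with $m$ trials and success probability at least $c$. Condition on all the data and times except, in each crossing bundle, the matched indicator and the labels of $B$ and $h$.

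Let $f_w$ be the probability that the state at time $1/2$ is $w$, as a function of the $G$ labels of the blocks $B$. For any test function $\xi$ with $|\xi|\le1$, let $f'_w$ be the expectation of $\xi(M)$ when $\mathcal A$ continues from $w$. It is a function of the $G$ labels of the records $h$, and $|f'_w|\le1$.

Up to a factor of modulus one, the conditional value of $\sum_v\xi(v)Q_\theta(v)$ is

$$\sum_w\mathbb E_{\nu^G}\big[f_w\cdot T^{\otimes G}f'_w\big],\qquad\text{where }Tf=\tfrac12\big(e^{i\psi}f+\mathbb E_\nu f\big).$$

On $L^2(\nu)$ we have $\|T\|\le\max\{1/2,|\cos(\psi/2)|\}\le1-c|\theta|^2$. Also,

$$\sum_w\|f_w\|_2\le\sum_w(\mathbb Ef_w)^{1/2}\le2^{s/2}.$$

Hence $\sum_v|Q_\theta(v)|\le2^{s/2}\,\mathbb E\|T\|^G\le2^{s/2}e^{-cm|\theta|^2}$. The same argument for an algorithm with a single state gives the bound on $\varphi$. $\square$

### 2.3 The Privacy Guarantee

**Theorem 2.6** (Privacy of every small-space algorithm). *For each $F\ge2$ there is a constant $C$ with the following property. Let $\mathcal A$ be any $s$-bit algorithm, and let $D'$ be a $K$-crowded $F$-regrouping of $D$.*

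*(a) Let $0<\delta<1/2$ and $L=\ln(1/\delta)$. If $K\ge C(s+L)L^2$, then*

$$\mathcal A[D]\approx_{\varepsilon,\delta}\mathcal A[D']\qquad\text{with}\qquad\varepsilon=\frac{C\sqrt{(s+L)L}}{K}.$$

*(b) If $K\ge Cs$, the total variation distance between $\mathcal A[D]$ and $\mathcal A[D']$ is at most $C\sqrt s/K$.*

*Proof.* Use $m=\lfloor K/F\rfloor$ bundles whose payloads are those of the regrouped records. Let $g$ and $g'$ be the partitions of these records in $D$ and $D'$. Put $Y=\sum_{k=1}^mX(g_k)$. Let $n$ be an integer vector nearest to $\mathbb EY$, and let $n'=n+X(g')-X(g)$.

The vector $X$ is bounded, and its support contains zero and all unit vectors. The lattice local limit theorem [1, §22] therefore applies: uniformly over $\mathbb Z^d$, the point probabilities of $Y$ differ by $o(m^{-d/2})$ from the Gaussian density with the same mean and covariance. Both $n$ and $n'$ are within $O(1)$ of the mean. So for $m\ge C$,

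$$\Pr[Y=n],\ \Pr[Y=n']\ge cm^{-d/2}.\tag{5}$$

The event $Y=n$ determines how many identifiers of each type the bundles create. There are at most $mF\le K$ of them, so by crowding $D$ contains a matching collection of identifiers. Take the rest of $D$ as the background.

Up to renaming, the experiment's data set is then $D$ when $Y=n$, and $D'$ when $Y=n'$. Let $P$ and $P'$ be the two conditional distributions of $M$. They are the distributions of $\mathcal A[D]$ and $\mathcal A[D']$.

*Fourier inversion.* Integrals below use the uniform probability measure on $[-\pi,\pi]^d$. Put $\kappa(\theta)=e^{-i\langle\theta,n\rangle}/\Pr[Y=n]$, and define $\kappa'$ from $n'$ in the same way. Then

$$P=\int\kappa\,Q_\theta\qquad\text{and}\qquad1=\int\kappa\,\varphi^m.$$

By Lemma 2.5,

$$\big|\Pr[Y=n]-\Pr[Y=n']\big|\le C\int|\theta|\,|\varphi|^m\le Cm^{-(d+1)/2}.$$

Together with (5), this gives

$$|\kappa|,|\kappa'|\le Cm^{d/2},\qquad|\kappa-\kappa'|\le Cm^{d/2}\big(|\theta|+m^{-1/2}\big).\tag{6}$$

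Let $q\ge2$ satisfy $m\ge Cqs$. Split the integral $P-P_0=\int\kappa\,(Q_\theta-\varphi^mP_0)$ at $|\theta|=c/q$ and take real parts. This gives

$$P=(1+U)P_0+\Delta,\qquad U=\operatorname{Re}\int_{|\theta|\le c/q}\kappa\,\varphi^m\,(R_\theta-1).$$

Define $U'$ and $\Delta'$ from $P'$ in the same way. Lemma 2.5 and (6) bound the high frequencies:

$$\sum_v|\Delta(v)|,\ \sum_v|\Delta'(v)|\le C\,2^{s/2}e^{-cm/q^2}.\tag{7}$$

For the low frequencies, Lemmas 2.4 and 2.5 and the condition $m\ge Cqs$ give

$$|\varphi|^m\,\|R_\theta-1\|_q\le C|\theta|\sqrt{q(s+q)}\,e^{-cm|\theta|^2}.$$

Integrating against (6) yields

$$\|U\|_q,\ \|U'\|_q\le C\sqrt{\frac{q(s+q)}m},\qquad\|U-U'\|_q\le\frac{C\sqrt{q(s+q)}}m.\tag{8}$$

Taking $q=2$ in (7) and (8) proves (b).

*Privacy.* For (a), take $q=2L+4$, and let $\varepsilon$ be $2e$ times the last bound in (8). The assumption on $K$ ensures that $\varepsilon\le1$, that the first bound in (8) is at most $1/(2e)$, and that the bound in (7) is at most $\delta/6$.

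Let $\Gamma$ be the set of states where $|U'|\le1/2$ and $|U-U'|\le\varepsilon/2$. On $\Gamma$ we have $1+U\le(1+\varepsilon)(1+U')$. By Markov's inequality, $P_0(\Gamma^c)\le2e^{-q}$. For any event $E$, we split along $\Gamma$ and use Cauchy-Schwarz on $\Gamma^c$:

$$P(E)\le(1+\varepsilon)\Big(P'(E)+\frac\delta6\Big)+\|1+U\|_2\sqrt{2e^{-q}}+\frac\delta6\le e^\varepsilon P'(E)+\delta.$$

The same argument applies with $P$ and $P'$ exchanged. $\square$

Several algorithms that share the labels and the shuffle form one algorithm, so the theorem applies to them jointly, with $s$ equal to their total size. The same holds for several snapshots of one algorithm. Any random string independent of the labels and the shuffle may be used for free and published, because the theorem holds for each value of that string.

## 3 Consequences and Optimality

Throughout this section, $0<\delta<1/2$ and $L=\ln(1/\delta)$.

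**Sketches need no shuffle:** Call $\mathcal A$ *order-oblivious* if its update rule does not use the position in the stream, and its output distribution is the same for every ordering of a data set. Every finite-precision linear sketch with i.i.d. columns qualifies, with the column as the label. Examples are AMS, CountSketch and Count-Min under ideal hashing. So does every sketch that combines functions of the (label, payload) pairs by a commutative, associative operation.

**Corollary 3.1.** *Let $\mathcal A$ be an order-oblivious $s$-bit algorithm. Let $\alpha$ and $\alpha'$ be nonempty types of any size, and suppose $D$ has at least $K$ identifiers of each of the types $\alpha$, $\alpha'$ and $\alpha\uplus\alpha'$. Let $D'$ merge two identifiers of types $\alpha$ and $\alpha'$, or perform the reverse split. Then Theorem 2.6 holds for $D$ and $D'$ with an absolute constant $C$, for arbitrary stream orders.*

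*Proof.* Describe each identifier of type $\alpha\uplus\alpha'$ by two large records, with payloads $\alpha$ and $\alpha'$. Describe every other identifier by one large record whose payload is its type. In this description, $D'$ is a $K$-crowded 2-regrouping of $D$. Apply Theorem 2.6 to the algorithm that unpacks each large record and feeds its contents to $\mathcal A$. $\square$

Without payloads, replacing a stream element amounts to at most one split and one merge. So the frequencies involved may be arbitrarily large. Crowds are needed only at frequency one and at the old and new frequencies of the two elements.

**Cardinality sketches:** An algorithm that ignores repetitions does not reveal the stream length. For such algorithms we recover privacy under the addition of an element.

**Corollary 3.2.** *Suppose there are no payloads, and the output distribution of an $s$-bit algorithm depends only on the set of identifiers. There is an absolute constant $C$ such that, for $N\ge C(s+L)L^2$, its outputs on sets of sizes $N$ and $N+1$ are $(\varepsilon,\delta)$-close with $\varepsilon=C\sqrt{(s+L)L}/N$.*

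*Proof.* The labels are i.i.d., so only the size of the set matters. Present the set of size $N$ with $\lfloor N/2\rfloor$ of its elements appearing twice. Splitting one repeated element is an $\lfloor N/2\rfloor$-crowded 2-regrouping, and it produces $N+1$ identifiers. $\square$

This recovers the square-root dependence of [22] without using the form of the FM sketch. For that particular sketch, the analysis in [22] is sharper: it counts registers instead of bits and has no $(s+L)L^2$ term.

**Phantom identifiers:** Following the padding idea of [22], suppose the payload set is finite. Before shuffling, add $K$ phantom identifiers of every type with at most $F$ records. Every $F$-regrouping is then $K$-crowded, so Theorem 2.6 applies to all data sets. The padding is deterministic and can be public.

**Optimality:** Simple bitmap sketches already attain the bound. (See Appendix B.3 for the proof.)

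**Theorem 3.3.** *There are absolute constants $c,C>0$ such that the following holds whenever $K\ge C(s+L)L^2$ and $\delta\le K^{-2}$. For some $s$-bit algorithm, label distribution and $K$-crowded 2-regrouping, the relation $\mathcal A[D]\approx_{\varepsilon,\delta}\mathcal A[D']$ requires*

$$\varepsilon\ge c\sqrt{(s+L)L}/K.$$

## Broader Impact

The theorem bounds what an existing sketch reveals about linkage, using its size in place of an analysis of its code. It does not make pseudonymized logs safe to publish. A recipient who stores the whole log is outside the model, and rare types and payload totals need separate protection.

# A Other Related Work

Desfontaines et al. [8] show that accurate, losslessly mergeable cardinality sketches leak membership when the hash function is known. Our labels are secret, so there is no conflict. Other work obtains privacy by adding noise to a sketch [18, 21, 25] or to the output of an approximation algorithm [3, 23]. Li et al. [19] study the inherent privacy of CountSketch under assumptions on the input. In the shuffle model [5, 13], users randomize their messages before the shuffle. Here payloads and linkage reach the algorithm unperturbed.

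Memory lower bounds involving repetitions are known for random-order distinct counting [4], distribution testing [9], and distinguishing random functions from permutations [11]. These results bound a distinguishing advantage. Privacy requires more: a multiplicative comparison of rare events between two fixed data sets that differ in a few records.

Our proof draws on several earlier ideas. The use of low-level Fourier inequalities against a randomly chosen partner comes from the analysis of hidden matching [14], and related Fourier methods are applied to random-order streams in [6]. The square-root dependence on $s$ parallels the two-party bound for estimating correlations [17]. Varying the exponent along the process, as in (2), follows Gross's proof of hypercontractivity [16].

# B Missing Proofs

## B.1 Proof of Lemma 2.1

Let $u=(\mathbb E|Z|^2)^{1/2}$ and $V=u^2-|A|^2$. Then $|A|,|A'|\le u$. Also

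$$|A'-\mu A|=|\mathbb E[x(Z-A)]|\le\sqrt V,$$

so $|A'|^2\le2(\mu^2|A|^2+V)$.

For real $t\in[-1,1]$, the second derivative of $|A+t\zeta A'|^r$ is at most

$$r^2|\zeta A'|^2\big(u(1+|\zeta|)\big)^{r-2}\le2r^2|\zeta A'|^2u^{r-2}.$$

The linear term in Taylor's formula vanishes when we average over $y$. Hence

$$\mathbb E_y|A+\zeta yA'|^r\le|A|^r+2r^2|\zeta|^2u^{r-2}\big(\mu^2|A|^2+V\big).$$

Put $\gamma=u^r-|A|^r\ge0$. We have $u^{r-2}V\le\gamma$ and $u^{r-2}|A|^2\le|A|^r+\gamma$. Since $4r^2|\zeta|^2\le1/2$, the right side is at most

$$|A|^r+\gamma/2+2r^2|\zeta|^2\mu^2|A|^r.$$

Finally, $|A|^r+\gamma/2=\frac12(|A|^r+u^r)$ and $u^r\le\mathbb E|Z|^r$. $\square$

## B.2 Proof of Lemma 2.3

Fix a class $B$ of size $a\le F-1$, and let $u\in[0,1]$. Conditioned on being a probe of this class, a bundle has a probe time distributed as the maximum of $a+1$ uniform times. So a bundle is a class-$B$ probe with time at most $u$ with probability at most $u^{a+1}$. It is a class-$B$ decoy with $\max\tau_B\le u$ with probability at least $\beta u^a$.

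For $k\le m$, put $u_k=(k/8m)^{1/(a+1)}$. Declare the $k$-th probe of class $B$ exceptional if its $N_t$ is less than $\beta mu_k^a/2$. The other probes of this class satisfy

$$\sum_t\frac1{N_t}\le\frac2{\beta m}\sum_{k=1}^m\Big(\frac{8m}k\Big)^{a/(a+1)}\le\frac{16(a+1)}\beta.$$

Summing over the fewer than $2^F$ classes gives the first claim.

The number $N_t$ is at least the number of class-$B$ decoys whose block ends before $t$. So if the $k$-th probe is exceptional, one of two events occurs.

- At least $k$ class-$B$ probes arrive by time $u_k$. This has probability at most $\binom mk(k/8m)^k\le(e/8)^k$.
- Fewer than $\beta mu_k^a/2$ class-$B$ decoy blocks end by time $u_k$. Their expected number is at least $\beta mu_k^a\ge\beta k/8$. By the Chernoff bound, this has probability at most $e^{-\beta k/64}$.

If $\sigma\ge z>0$, some class has an exceptional probe of index $k\ge z/2^F$. A union bound gives $\Pr[\sigma\ge z]\le Ce^{-cz}$. $\square$

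## B.3 Proof of Theorem 3.3

Let $D$ have $K$ identifiers of frequency one and $K$ of frequency two, and put $N=2K$. Let $D'$ split one repeated identifier, so that it has $N+1$ identifiers. Labels are bit strings, and $\mathcal A$ keeps their bitwise OR. Write $P$ and $P'$ for the two output distributions.

It suffices to find an event $E$ and a number $\lambda=\Theta(\sqrt{(s+L)L}/K)$ such that

$$P(E)\ge\delta^{1/4}\qquad\text{and}\qquad P'(E)\le e^{-\lambda}P(E).$$

Indeed, the assumptions give $\lambda\le1$ and $\lambda=\Omega(1/K)=\Omega(\sqrt\delta)$. They also make $\delta$ as small as we wish, by the choice of $C$. Then

$$P(E)-e^{\lambda/2}P'(E)\ge\delta^{1/4}\lambda/4>\delta,$$

which forces $\varepsilon>\lambda/2$.

*Case $s\le L$.* Use a one-bit label that is zero with probability $e^{-\lambda}$, where $\lambda=L/(4N)$. Let $E$ be the event that the output is zero. Then $P(E)=\delta^{1/4}$ and $P'(E)=e^{-\lambda}P(E)$.

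*Case $s>L$.* Use $s$ independent bits, each zero with probability $2^{-1/N}=1-a$, where $a=\Theta(1/N)$. Under $P$ the output is uniform. At an output with $Z$ zeros,

$$P'/P=(1-a)^Z(1+a)^{s-Z}\le e^{-a(2Z-s)}.$$

Let $E=\{2Z-s\ge c_0\sqrt{sL}\}$, for a small absolute constant $c_0$. The standard lower bound on binomial tails gives $P(E)\ge\Omega(e^{-O(c_0^2L)})$. This is at least $e^{-L/4}$, since $L$ is large. Take $\lambda=ac_0\sqrt{sL}$. $\square$
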